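# Run-Time Analysis of a Crossover-Only Evolutionary Algorithm under Correlated Frozen Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyse the paired-crossover evolutionary algorithm on fitness functions whose noise is frozen and correlated between strings. In three settings we show that, for fixed $\varepsilon$ and with probability arbitrarily close to one, it recovers all but $O(\varepsilon n)$ bits of a hidden $n$-bit target. On onemax plus a stationary Gaussian random function of polynomially bounded variance $\sigma^2$ it needs $O(n+\sigma^2)$ evaluations, provided that the function's odd Walsh coefficients on large subcubes each have small variance. This covers independent noise, as conjectured by Prügel-Bennett, Rowe and Shapiro, and also spin glasses of sufficiently high order. For a binary-weight perceptron with Gaussian patterns it needs $O(n)$ evaluations on one fixed set of $O(n)$ examples, even if an adversary flips a small fraction of the labels. On planted $k$-SAT, with $k$ fixed and $\varepsilon\le 1/k$, it needs $O(n)$ evaluations at any constant clause density above $C4^k/\varepsilon^5$.

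**Keywords:** Run-time analysis; uniform crossover; frozen noise; perceptron; planted satisfiability.

## 1. INTRODUCTION

This paper asks whether crossover can find the large-scale structure of a rugged landscape. Prügel-Bennett, Rowe and Shapiro [13] showed that their paired-crossover evolutionary algorithm (PCEA) solves onemax in $O(n\log^2 n)$ evaluations when each evaluation carries fresh noise of variance $n$. They conjectured that it also finds good solutions when the noise is a fixed random function. The distinction matters because the ruggedness of a training set or a formula does not change between evaluations. It is also correlated between nearby strings, so a population can adapt to it.

Fresh noise has since been analysed for other algorithms, including the compact genetic algorithm (cGA) [8] and voting [16]. The closest result on frozen noise is due to Friedrich, Kötzing, Neumann and Radhakrishnan [9]. For independent Gaussian values they showed that the cGA with parameter $K=\omega(\sigma^2\sqrt n\log n)$ reaches $(1-\varepsilon)n$ ones in $O(K\sigma^2\sqrt n)$ iterations. For suitable noise distributions they also showed that elitist hill-climbers get stuck (see also [11]). Their positive result holds because no string is sampled twice, which is of no help once the values are correlated.

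The same obstacle appears in learning. Baum, Boneh and Garrett [3] treated the binary perceptron as a noisy additive problem. Rattray and Shapiro [15] modelled a genetic algorithm that draws a new batch of examples for every evaluation, and left the recycling of examples aside. For planted $k$-SAT, Doerr, Neumann and Sutton [7] analysed the $(1+1)$ EA at clause densities that grow at least logarithmically with $n$.

We make three contributions. In each, $\varepsilon$ is a small constant and the PCEA stops when its population has nearly converged. We prove that the population is then at average distance at most $7\varepsilon n$ from the target.

The first concerns onemax plus a stationary Gaussian random function (Theorem 8). Its variance $\sigma^2$ may be any polynomial in $n$. The only other requirement is that each odd Walsh coefficient has small variance on every subcube of dimension at least $\varepsilon n$. The run time is $O(n+\sigma^2)$. For independent noise this proves the conjecture of [13] at every fixed accuracy, and is optimal for algorithms that use pairwise comparisons. At $\sigma^2=n$ it is linear, whereas the bound of [9] exceeds $n^3$. The theorem also covers spin glasses of variance $n$ and large constant order.

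The second concerns a fixed training set of Gaussian patterns with binary labels (Theorem 9). For any bounded score whose expectation increases at a positive rate with the overlap with the teacher, $O(n)$ examples and $O(n)$ comparisons suffice. Both orders are optimal.

The third concerns planted $k$-SAT, with $k$ fixed and $\varepsilon\le1/k$ (Theorem 10). The PCEA succeeds at constant density $C4^k/\varepsilon^5$ while seeing only which of two assignments satisfies more clauses. For $\varepsilon=1/k$ this is within a polynomial in $k$ of the density $4^k/k$ at which a majority vote over the literals, which reads the formula, becomes informative.

It is an old idea that selection with recombination follows a gradient in the allele frequencies when selection is weak [5, 12]. Gradient ascent on mean weights has also been used to train binary perceptrons [1]. Our proofs need neither weak selection nor an infinite population. They use two features of the PCEA: its pedigree does not depend on fitness, and the two children it compares are opposite corners of a subcube. We prove no lower bounds specific to mutation-based algorithms, and we do not show that a single run finds the target exactly.

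Section 2 gives our tools and the algorithm. Section 3 derives two conditions under which the population drifts to the target. Section 4 verifies them for the three problems and proves the optimality claims. Section 5 concludes.

## 2. BACKGROUND MATERIAL

Throughout, $\varepsilon\in(0,1/8)$ is fixed and $n\to\infty$. The letters $C,c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. Asymptotic notation may depend on $\varepsilon$ and on other fixed parameters. We write $\|\cdot\|$ for the Euclidean norm, $u_-=\max(-u,0)$ and $\operatorname{sgn}0=0$.

### 2.1 Proof Tools

We use the inequalities of Hoeffding, McDiarmid and Bernstein, Gaussian concentration for Lipschitz functions, and standard facts about sub-Gaussian variables [4]. Correlated noise is handled by a form of the Brascamp–Lieb inequality due to Chen, Dafnis and Paouris [6, Theorem 1(i)].

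**THEOREM 1.** *Let $Z_1,\dots,Z_N$ be centred and jointly Gaussian, each of variance $s^2>0$. Suppose that no eigenvalue of their covariance matrix exceeds $\nu s^2$. Then for non-negative measurable functions $h_l$,*
$$\mathbb E\prod_l h_l(Z_l)\le\prod_l\big(\mathbb E\,h_l(Z_l)^\nu\big)^{1/\nu}.\qquad\diamond$$

Applying Hoeffding's lemma to each factor gives, for functions $\phi_l$ with values in $[-1,1]$ and real numbers $\theta_l$,
$$\mathbb E\exp\Big(\sum_l\theta_l\big(\phi_l(Z_l)-\mathbb E\phi_l(Z_l)\big)\Big)\le\exp\Big(\frac\nu2\sum_l\theta_l^2\Big).\tag{1}$$

We also need a central limit theorem of Baldi and Rinott [2]. A *dependency graph* on a family of random variables is a graph in which any two disjoint subfamilies with no edge between them are independent.

**THEOREM 2.** *Let $W$ be a sum of $N$ random variables, each bounded in absolute value by $B$, with a dependency graph of maximum degree $\delta\ge1$. Let $s^2=\operatorname{Var}W>0$. The distribution function of $(W-\mathbb EW)/s$ differs from the standard normal one by at most $C(N\delta^2B^3/s^3)^{1/2}$.* ◇

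### 2.2 Paired-Crossover EA

Strings lie in $\{-1,1\}^n$, and a function $f$ is to be maximised. The PCEA [13] starts from $P$ independent uniform strings. Each of the $P$ members of the next generation comes from an independent *mating*, as follows.

Two different members $X,Y$ are chosen uniformly. Let $c=(X+Y)/2$ be their *midpoint*, let $D$ be the set of sites where they differ, and let $d=|D|$. A *mask* $\xi$ is drawn, with independent uniform signs on $D$ and zeros elsewhere. The fitter of the complementary children $c+\xi$ and $c-\xi$ is kept, with a fair coin deciding ties.

Put
$$\Delta(\xi)=f(c+\xi)-f(c-\xi),\qquad S(\xi)=\sum_i\xi_i,\qquad b(c)=\mathbb E_\xi\big[\xi\operatorname{sgn}\Delta(\xi)\big].$$
The child that is kept equals $c+\xi$ with probability
$$\big(1+\operatorname{sgn}\Delta(\xi)\big)2^{-d}\le2\cdot2^{-d},\tag{2}$$
so its expectation is $c+b(c)$. The variables $\xi_i$, $i\in D$, are orthonormal. By Bessel's inequality, every function $h$ of the mask therefore satisfies
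$$\big\|\mathbb E_\xi[\xi h(\xi)]\big\|^2\le\mathbb E_\xi h(\xi)^2.\tag{3}$$
In particular $\|b(c)\|\le1$.

Let $m_t\in[-1,1]^n$ be the mean of generation $t$. We measure diversity by
$$V(m)=\tfrac12\sum_i(1-m_i^2),$$
the expected Hamming distance between two independent draws from a population with mean $m$. The algorithm *halts* at the first $t$ with $V(m_t)\le2\varepsilon n$. It treats the two values at each site symmetrically, so we take the target $z$ to be the all-ones string.

We say that the PCEA **recovers the target in $T$ generations** if the following holds for every $P\ge T$. With probability at least $1-O(T/P)-o(1)$, it halts within $T$ generations, and its members are then at average Hamming distance at most $7\varepsilon n$ from $z$. For random $f$ this probability includes the choice of $f$. Taking $P$ to be a large constant multiple of $T$ gives a success probability arbitrarily close to one with $O(T^2)$ evaluations.

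## 3. DRIFT OF THE POPULATION

In this section $f$ is fixed. We first show that, whatever $f$ is, a pair of parents looks on a large scale like a pair of strings with independent sites. The proof uses the tree representation of uniform crossover, as in [14]. Let $j=\lceil(\log_2n)/5\rceil$.

For a function $H(X,Y)$ of two strings, let $\bar H(u,u')$ be its expectation when all $2n$ bits are independent, with $\mathbb EX=u$ and $\mathbb EY=u'$.

**THEOREM 3.** *Fix $\eta,L>0$. Let $t\ge j$, condition on the run up to generation $t-j$, and put $m=m_{t-j}$. Suppose that changing $(X_i,Y_i)$ changes $H$ by at most $h_i$, where $\sum_ih_i^2\le Ln$. Then the parents of a mating in generation $t$ satisfy*
$$\mathbb P\big(|H(X,Y)-\bar H(m,m)|>\eta n\big)\le Cn^{2/5}/P+e^{-\Omega(n^{1/5})}.\qquad\diamond$$

PROOF. Put $J=2^j$ and trace the ancestors of $X$ and $Y$ back to generation $t-j$. Their positions in the population are chosen independently of all strings and masks. Except with probability $CJ^2/P$, the ancestors in each generation occupy distinct positions. The pedigree then consists of two binary trees with $J$ leaves each, and the leaves are a uniform sample without replacement from generation $t-j$. At a further cost of $CJ^2/P$ in probability, we may treat the leaves as independent draws.

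Let $u$ and $u'$ be the averages of the leaves of the two trees. We have $\mathbb E\|u-m\|\le\sqrt{n/J}$, and changing one leaf moves $u$ by at most $2\sqrt n/J$. By McDiarmid's inequality, $\|u-m\|$ and $\|u'-m\|$ are both at most $\frac\eta2\sqrt{n/L}$, except with probability $e^{-\Omega(J)}$. In that case
$$|\bar H(u,u')-\bar H(m,m)|\le\tfrac12\sum_ih_i\big(|u_i-m_i|+|u_i'-m_i|\big)\le\eta n/2.$$

Now condition on the pedigree and the leaves. Without selection, each bit of $X$ would be copied independently from a uniform leaf of its tree, and likewise for $Y$. McDiarmid's inequality would then give $|H-\bar H(u,u')|\le\eta n/2$, except with probability $2e^{-\eta^2n/(2L)}$. The two trees contain fewer than $2J$ matings. By (2), selection multiplies the probability of any event by at most $2^{2J}$. Since $J=\Theta(n^{1/5})$, the result follows. □

Correlated noise may drive some sites to the wrong value, so we cannot exclude fixation site by site as in [13]. We instead use a potential that penalises wrong sites much more than it rewards right ones:
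$$\Phi(m)=\sum_i\psi(m_i),\qquad\psi(u)=\varepsilon u-\tfrac12u_-^2.$$
The derivative $\psi'(u)=\varepsilon+u_-$ is 1-Lipschitz and lies in $[\varepsilon,2]$. We write $\psi'(m)$ for the vector with entries $\psi'(m_i)$.

Call $m$ *admissible* if $V(m)>2\varepsilon n$ and $\Phi(m)\ge-\varepsilon^2n$. Call generation $t$ *active* if $m_0,\dots,m_t$ are all admissible. The *gain* of a mating with midpoint $c$ in generation $t$ is
$$G=\langle\psi'(m_t),b(c)\rangle-\tfrac12\|b(c)\|^2.$$
By (3), we always have $G\ge-3\sqrt n$.

**THEOREM 4.** *Let $T$ be an integer with $\sqrt n\le T\le n^{O(1)}$. Suppose that, uniformly in $t\ge j$ and $P\ge T$, a mating in generation $t$ satisfies*
$$\mathbb P(\text{generation }t\text{ is active and }G<n/T)=o(\sqrt n/T).$$
*Then the PCEA recovers the target in $T$ generations.* ◇

PROOF. Let $\bar b_t$ be the average of $b(c)$ over all pairs of parents in generation $t$. Write $m_{t+1}=m_t+\bar b_t+\zeta_t$. Given the past, $\zeta_t$ is the average of $P$ independent centred children. It therefore has mean zero, and $\mathbb E\|\zeta_t\|^2\le n/P$.

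Let $v_t=\psi'(m_t)$, and let $\pi_t$ be the fraction of pairs with $G<n/T$. Since $\psi'$ is 1-Lipschitz and $\|\cdot\|^2$ is convex,
$$\begin{aligned}\Phi(m_{t+1})-\Phi(m_t)&\ge\langle v_t,\bar b_t+\zeta_t\rangle-\tfrac12\|\bar b_t+\zeta_t\|^2\\&\ge\frac nT-4\sqrt n\,\pi_t+\langle v_t-\bar b_t,\zeta_t\rangle-\tfrac12\|\zeta_t\|^2.\end{aligned}$$

Let $\tau$ be the first inactive generation, or $T$ if that is smaller. We sum over $t<\tau$ and bound the errors.

- The sum of the terms $4\sqrt n\,\pi_t$ has expectation at most $4\sqrt n\,(j+o(\sqrt n))=o(n)$.
- The terms $\langle v_t-\bar b_t,\zeta_t\rangle$ are martingale differences. The entries of $v_t-\bar b_t$ have absolute sum at most $3n$, so the stopped sum has variance at most $9n^2T/P$.
- The sum of the terms $\|\zeta_t\|^2$ has expectation at most $nT/P$.
- The initial potential satisfies $\mathbb E|\Phi(m_0)|\le2n/\sqrt P=o(n)$.

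By the inequalities of Markov and Chebyshev, with probability $1-O(T/P)-o(1)$,
$$\Phi(m_\tau)>n\tau/T-\varepsilon^2n.$$
Since $\Phi\le\varepsilon n$, this forces $\tau<T$. So $m_\tau$ is not admissible although $\Phi(m_\tau)>-\varepsilon^2n$, which means that the algorithm halts at time $\tau$.

Finally, $(1-u)/2\le(1-u^2)+u_-^2$ on $[-1,1]$. With $m=m_\tau$, the average distance to the target is therefore at most
$$2V(m)+2\Big(\varepsilon\sum_im_i-\Phi(m)\Big)\le4\varepsilon n+2\varepsilon n+2\varepsilon^2n\le7\varepsilon n.\qquad\square$$

We give two ways of checking this hypothesis. The first looks at one subcube at a time. Call a midpoint $c$ *$\beta$-reliable* if there is a number $\beta(c)\ge\beta$ such that
$$\|b(c)-\beta(c)\mathbf 1_D\|\le\frac\varepsilon4\,\beta(c)\sqrt d.\tag{4}$$

**THEOREM 5.** *Let $n^{-O(1)}\le\beta\le n^{-1/2}$. If every midpoint with $d\ge\varepsilon n$ is $\beta$-reliable, then the PCEA recovers the target in $T=\lceil4/(\varepsilon^2\beta)\rceil$ generations.* ◇

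PROOF. Suppose $d\ge\varepsilon n$. The entries of $\psi'(m_t)$ lie in $[\varepsilon,2]$, so (4) gives $\langle\psi'(m_t),b(c)\rangle\ge\varepsilon\beta(c)d/2$. Also $\|b(c)\|^2\le\|b(c)\|\le2\beta(c)\sqrt d$. For large $n$ it follows that $G\ge\varepsilon\beta(c)d/4\ge n/T$.

If generation $t$ is active, then $V(m_{t-j})>2\varepsilon n$. Apply Theorem 3 to the Hamming distance, for which $\bar H(m,m)=V(m)$. The probability that generation $t$ is active and $d<\varepsilon n$ is at most $Cn^{2/5}/T+e^{-\Omega(n^{1/5})}=o(\sqrt n/T)$. Theorem 4 now applies. □

A midpoint is reliable, in particular, when most comparisons on its subcube are correct.

**LEMMA 6.** *There is an absolute constant $c_1$ such that the following holds for $\eta=c_1\varepsilon^4$ and large $n$. Let $d\ge\varepsilon n$, and suppose that $\Delta=A+e$ where, for some $\kappa>0$,*
$$A(\xi)\operatorname{sgn}S(\xi)\ge\kappa|S(\xi)|\ \text{ for all }\xi,\qquad\mathbb E_\xi|e(\xi)|\le\eta\kappa\sqrt d.$$
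*Then $c$ is $(2n)^{-1/2}$-reliable.* ◇

PROOF. The signs of $\Delta$ and $S$ can differ only if $|S|\le\sqrt{\eta d}$ or $|e|\ge\kappa\sqrt{\eta d}$. Each value of $S$ has probability at most $C/\sqrt d$. Together with Markov's inequality, this shows that the signs differ with probability at most $C(\sqrt\eta+d^{-1/2})$.

By symmetry, $\mathbb E[\xi\operatorname{sgn}S]=\beta(c)\mathbf 1_D$ with $\beta(c)=\mathbb E|S|/d\ge(2d)^{-1/2}$. By (3), this vector is within distance $C(\eta^{1/4}+d^{-1/4})$ of $b(c)$. That gives (4) when $c_1$ is small enough. □

The second condition applies to sparse functions and averages over subcubes. Let $F$ be the multilinear extension of $f$ to $[-1,1]^n$, and put
$$\Gamma(m)=\sum_i\psi'(m_i)(1-m_i^2)\,\partial_iF(m).$$
This is the rate of change of $\Phi$ along the flow $\dot m_i=(1-m_i^2)\partial_iF(m)$.

**THEOREM 7.** *Fix $k,L,\theta>0$. Let $f$ be a sum of $O(n)$ terms with values in $[0,1]$, each depending on at most $k$ sites. Let site $i$ occur in $\deg(i)$ terms, and suppose that $\deg(i)\le\log n$ and $\sum_i\deg(i)^2\le Ln$. If $\Gamma(m)\ge\theta n$ for every admissible $m$, then the PCEA recovers the target in $O(\sqrt n)$ generations.* ◇

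PROOF. For a midpoint $c$, let $a_i(c)=\partial_iF(c)$ for $i\in D$ and $a_i(c)=0$ otherwise. Then $\mathbb E_\xi[\xi\Delta]=2a(c)$ and $\|a(c)\|\le\sqrt{Ln}$. We claim that for large $n$, all midpoints $c$ and all $v\in[0,2]^n$,
$$\langle v,a(c)\rangle\ge\frac{\theta n}4\quad\Longrightarrow\quad\langle v,b(c)\rangle\ge\frac{\theta\sqrt n}{4\sqrt L}.\tag{5}$$

To see this, put $U=\langle v,\xi\rangle$. Each term of $f$ contributes to $\Delta$ a centred variable in $[-1,1]$, and terms with no common site contribute independently. Hence
$$\operatorname{Var}\Delta\le Ln,\qquad\operatorname{Var}U\le4n,\qquad\operatorname{Cov}(U,\Delta)\ge\theta n/2.$$

Suppose that (5) fails for infinitely many $n$. Pass to a subsequence along which the covariance matrix of $(U,\Delta)/\sqrt n$ converges. Every fixed linear combination of $U$ and $\Delta$ is a sum of $O(n)$ bounded variables with a dependency graph of degree $O(\log n)$. After division by $\sqrt n$, it tends to zero if its limiting variance is zero, and otherwise it has a normal limit by Theorem 2. By the Cramér–Wold theorem, $(U,\Delta)/\sqrt n$ converges to a centred Gaussian pair $(U_*,\Delta_*)$.

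The covariance bound gives $\operatorname{Var}\Delta_*>0$, and $U/\sqrt n$ is bounded in $L^2$. Therefore
$$\frac{\langle v,b(c)\rangle}{\sqrt n}=\frac{\mathbb E[U\operatorname{sgn}\Delta]}{\sqrt n}\longrightarrow\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(U_*,\Delta_*)}{\sqrt{\operatorname{Var}\Delta_*}}\ge\sqrt{\frac2\pi}\,\frac\theta{2\sqrt L}.$$
This contradiction proves (5).

Now let $P\ge\sqrt n$ and $t\ge j$, and suppose that $m=m_{t-j}$ is admissible. Apply Theorem 3 to
$$H(X,Y)=\big\langle\psi'(m),a\big((X+Y)/2\big)\big\rangle,$$
for which we may take $h_i=2k\deg(i)$. The function $\partial_iF$ is multilinear and does not depend on site $i$, so $\bar H(m,m)=\Gamma(m)/2$. Hence $H\ge3\theta n/8$ with probability $1-o(1)$.

Replacing $\psi'(m)$ by $\psi'(m_t)$ changes $H$ by at most $\|m_t-m\|\sqrt{Ln}$. Moreover, $\mathbb E\|m_t-m\|\le j(1+\sqrt{n/P})=o(\sqrt n)$. So with probability $1-o(1)$ the premise of (5) holds for $v=\psi'(m_t)$, and then $G\ge\theta\sqrt n/(4\sqrt L)-1/2$. Theorem 4 applies with $T$ a large constant multiple of $\sqrt n$. □

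## 4. COPING WITH FROZEN NOISE

The run depends on the noise, so we cannot treat the noise at the strings it visits as fresh. We therefore check the conditions of Section 3 simultaneously for all midpoints, or for all means.

### 4.1 Onemax plus a Random Function

Let $|x|$ be the number of ones in $x$, and let $x_U=\prod_{i\in U}x_i$. Consider
$$f(x)=|x|+N(x),\qquad N(x)=\sum_{U\subseteq\{1,\dots,n\}}\sqrt{w_U}\,g_U\,x_U,$$
where $w_U\ge0$ and the $g_U$ are independent standard normals. This is the general centred Gaussian function whose law is invariant under flipping bits (see [17]). Its variance is $\sigma^2=\sum_Uw_U$.

On a subcube with free sites $D$, the Walsh coefficient of $N$ indexed by $I\subseteq D$ has variance
$$w^D_I=\sum_{U:\,U\cap D=I}w_U.$$
Let $\lambda$ be the maximum of $w_I^D$ over all $D$ with $|D|\ge\varepsilon n$ and all $I\subseteq D$ of odd size.

**THEOREM 8.** *There is an absolute constant $c_0$ such that, if $\lambda\le c_0\varepsilon^{11}$ and $\sigma\le n^{O(1)}$, the PCEA recovers the target in $O(\sqrt{n+\sigma^2})$ generations. It thus needs $O(n+\sigma^2)$ evaluations.* ◇

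PROOF. Fix a midpoint with $d\ge\varepsilon n$. The even Walsh terms cancel between complementary children, so $\Delta=S+e$ with
$$e(\xi)=2\sum_{I\subseteq D,\ |I|\text{ odd}}\sqrt{w_I^D}\,g_I'\,\xi_I,$$
where the $g'_I$ are independent standard normals. All the $e(\xi)$ have the same variance $s^2\le4\sigma^2$. The Walsh functions diagonalise their $2^d\times2^d$ covariance matrix, whose eigenvalues are therefore at most $2^{d+2}\lambda$. Let $\eta=c_1\varepsilon^4$ as in Lemma 6.

*Case 1: $s\le\eta\sqrt d/2$.* The quantity $(\mathbb E_\xi e^2)^{1/2}$ is a $2\sqrt\lambda$-Lipschitz function of the $g'_I$, with expectation at most $s$. It exceeds $\eta\sqrt d$ with probability at most $\exp(-\eta^2d/(32\lambda))$, which is at most $e^{-2n}$ if $c_0$ is small. Otherwise Lemma 6 applies with $\kappa=1$.

*Case 2: $s>\eta\sqrt d/2$.* Here individual comparisons may be little better than coin tosses. Let $g$ be a standard normal independent of $S$. Averaging over the noise and using the symmetry between the sites of $D$ gives $\mathbb E\,b(c)=\beta(c)\mathbf 1_D$, where
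$$\beta(c)=\frac1d\,\mathbb E\big[|S|\,\mathbf 1\{s|g|\le|S|\}\big]\ge\frac{c_2}{\max(\sqrt d,s)}.\tag{6}$$
The inequality holds because $\mathbb P(|S|\ge\sqrt d/2)\ge3/16$ by the Paley–Zygmund inequality, and $\mathbb P(|g|\le u)\ge\frac12\min(u,1)$.

For a unit vector $u\in\mathbb R^D$,
$$\langle u,b(c)\rangle=2^{-d}\sum_\xi\langle u,\xi\rangle\operatorname{sgn}\big(S(\xi)+e(\xi)\big).$$
Apply (1) to the $2^d$ variables $e(\xi)$, with $\nu=2^{d+2}\lambda/s^2$. Since $\sum_\xi\langle u,\xi\rangle^2=2^d$, we obtain for all real $\theta$
$$\mathbb E\exp\big(\theta\langle u,b(c)-\mathbb Eb(c)\rangle\big)\le\exp(2\lambda\theta^2/s^2).$$
Hence $\langle u,b(c)-\mathbb Eb(c)\rangle$ exceeds $\sqrt{32n\lambda}/s$ with probability at most $e^{-4n}$. The unit sphere has a $\frac12$-net of at most $5^d$ points. So, except with probability $e^{-2n}$,
$$\|b(c)-\beta(c)\mathbf 1_D\|\le12\sqrt{n\lambda}/s.$$
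Dividing by $\beta(c)\sqrt d$ and using (6) bounds the relative error by
$$\frac{C\sqrt{n\lambda}}{\min(s,\sqrt d)}\le\frac C\eta\sqrt{\frac\lambda\varepsilon}.$$
This is at most $\varepsilon/4$ if $c_0$ is small, which gives (4).

There are $3^n$ midpoints. With probability at least $1-3^ne^{-2n}$, all those with $d\ge\varepsilon n$ are therefore $\beta$-reliable, with $\beta=c_3/\sqrt{n+\sigma^2}$. Theorem 5 completes the proof. □

**Independent noise.** Here $w_U=\sigma^22^{-n}$, so $\lambda\le\sigma^22^{-\varepsilon n}$. The theorem applies to every polynomially bounded variance. The case $\sigma^2=n$ is the one conjectured in [13].

**Spin glasses.** Let $w_U=\sigma^2/\binom np$ for $|U|=p$ and $w_U=0$ otherwise, where $1\le p\le n/2$. Then $w_I^D$ is $\sigma^2$ times the probability that a uniform $p$-set meets $D$ exactly in $I$.

Compare this with the random set that contains each site independently with probability $p/n$. Its most likely size is $p$, and by Chebyshev's inequality that size has probability at least $1/(7\sqrt p)$. For $|I|\ge1$ and $d\ge\varepsilon n$ we get
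$$w_I^D\le7\sigma^2\sqrt p\;\frac pn\Big(1-\frac pn\Big)^{d-1}\le14\,\frac{\sigma^2}n\,p^{3/2}e^{-\varepsilon p}.$$
The theorem therefore applies whenever $\sigma$ is polynomially bounded and
$$\frac C\varepsilon\log\frac{n+\sigma^2}{\varepsilon n}\le p\le\frac n2.$$
By linearity it also applies to any mixture of such orders. For $\sigma^2=n$ a constant order suffices. Raising $p$ makes the landscape more rugged, since one bit flip changes the noise by a variable of variance $4p\sigma^2/n$. It nevertheless improves the accuracy that we can guarantee.

Some condition on $\lambda$ is needed. If $N(x)=\sqrt\lambda\sum_ig_ix_i$, then $f$ reveals only the numbers $z_i/2+\sqrt\lambda g_i$. For constant $\lambda$ and uniform $z$, every algorithm then errs on a constant fraction of the bits in expectation.

### 4.2 Learning from a Fixed Training Set

Let $(a^\mu,y^\mu)$, $\mu=1,\dots,M$, be independent examples. Each pattern $a^\mu$ is a standard Gaussian vector in $\mathbb R^n$. Each label $y^\mu\in\{-1,1\}$ has a law that depends on the pattern only through $\langle a^\mu,z\rangle/\sqrt n$. After seeing the examples, an adversary may flip up to $\rho M$ labels, producing labels $\tilde y^\mu$. For a measurable score $\varphi$ with values in $[0,1]$, the fitness is
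$$f(x)=\sum_{\mu=1}^M\varphi\big(\tilde y^\mu,\langle a^\mu,x\rangle/\sqrt n\big).$$

The expected score of $x$ on an uncorrupted example is a function $R(q)$ of the overlap $q=\langle x,z\rangle/n$. We assume that, for some constant $\gamma>0$,
$$R(q')-R(q)\ge\gamma(q'-q)\quad\text{whenever }q\le q'.$$
For the perceptron, $y=\operatorname{sgn}\langle a,z\rangle$ and $f$ counts the correctly classified examples. Then $R(q)=1-\arccos(q)/\pi$, and we may take $\gamma=1/\pi$.

**THEOREM 9.** *There are absolute constants $C$ and $c_4$ such that, if*
$$M\ge\frac{Cn}{\gamma^2\varepsilon^{10}}\qquad\text{and}\qquad\rho\sqrt{\log(2e/\rho)}\le c_4\gamma\varepsilon^5,$$
*the PCEA recovers the target in $O(\sqrt n)$ generations. It thus needs $O(n)$ evaluations. The second condition is void if $\rho=0$.* ◇

With $M=O(n)$ examples, ordinary uniform convergence controls $f/M$ only to within a constant, whereas the expected scores of siblings differ by about $n^{-1/2}$. The proof gains this factor by averaging over a family of masks built from a Hadamard matrix.

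PROOF. Let $B$ be the power of two in $[n,2n)$. Let $h^1,\dots,h^B\in\{-1,1\}^n$ be the rows of the matrix formed by $n$ columns of a Hadamard matrix of order $B$.

Fix a midpoint $c$ with $d\ge\varepsilon n$ and a mask $\xi$. Let $\xi^l$ be the entrywise product of $h^l$ and $\xi$. The Hadamard columns are orthogonal, so $\sum_l\xi^l(\xi^l)^{\mathsf T}$ is $B$ times the identity on $D$. The Gram matrix of the $\xi^l$ thus has diagonal entries $d$ and eigenvalues at most $B$.

For a label $y$ and signs $s\in\{-1,1\}^B$, define
$$W_y(a)=\frac1B\sum_{l=1}^Bs_l\left[\varphi\Big(y,\frac{\langle a,c\rangle+\langle a,\xi^l\rangle}{\sqrt n}\Big)-\varphi\Big(y,\frac{\langle a,c\rangle-\langle a,\xi^l\rangle}{\sqrt n}\Big)\right].$$
The midpoint and the masks have disjoint supports, so $\langle a,c\rangle$ is independent of the variables $\langle a,\xi^l\rangle$. Given $\langle a,c\rangle$, the $l$th bracket is an odd function of $\langle a,\xi^l\rangle$ with values in $[-1,1]$, and so has mean zero. Inequality (1) with $\nu=B/d$ gives, for each fixed $y$ and all real $\theta$,
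$$\mathbb E\,e^{\theta W_y(a)}\le e^{\theta^2/(2d)}.\tag{7}$$

The true label depends on $a$, but it takes only two values. So $W=W_{y^\mu}(a^\mu)$ satisfies $\mathbb P(|W|\ge u)\le4e^{-du^2/2}$. It follows that $\mathbb Ee^{\theta(W-\mathbb EW)}\le e^{C\theta^2/d}$.

Write $\Delta=A+e_0+e_1$. Here $A$ is the expectation of $\Delta$ for uncorrupted examples, $e_0$ is the sampling error, and $e_1$ is the change made by the adversary. With $q=\langle c,z\rangle/n$,
$$A(\xi)=M\big[R(q+S(\xi)/n)-R(q-S(\xi)/n)\big].$$
So $A$ meets the condition of Lemma 6 with $\kappa=2\gamma M/n$.

For the sampling error,
$$\frac1B\sum_l|e_0(\xi^l)|=\max_s\sum_{\mu}\big(W_{y^\mu}(a^\mu)-\mathbb EW_{y^\mu}(a^\mu)\big).$$
There are at most $16^n$ triples $(c,\xi,s)$. By a union bound, with probability $1-e^{-n}$ the right-hand side is at most $C\sqrt{Mn/d}$ for all $c$ and $\xi$.

For the corruption, consider all sums $\sum_{\mu\in Q}W_{y'_\mu}(a^\mu)$ with $|Q|\le\rho M$ and $y'\in\{-1,1\}^Q$. There are at most $(2e/\rho)^{\rho M}$ choices of $(Q,y')$. By (7) and a union bound over these and over $(c,\xi,s)$, with probability $1-e^{-n}$ every such sum has absolute value at most
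$$C\sqrt{\frac{\rho M}d\Big(n+\rho M\log\frac{2e}\rho\Big)}.$$
Whatever the adversary does, $B^{-1}\sum_ls_le_1(\xi^l)$ is a difference of two such sums.

Now average over $\xi$. Each $\xi^l$ is then a uniform mask, so for every midpoint with $d\ge\varepsilon n$,
$$\mathbb E_\xi|e_0+e_1|\le\frac{CM}{\sqrt d}\Big(\sqrt{n/M}+\rho\sqrt{\log(2e/\rho)}\Big).$$
Under the hypotheses this is at most $2c_1\gamma\varepsilon^5M/\sqrt d$, which is at most $\eta\kappa\sqrt d$. Lemma 6 and Theorem 5 complete the proof. □

A perceptron at distance $un$ from the teacher has generalisation error $\arccos(1-2u)/\pi\le\sqrt u$. The final population thus has average generalisation error at most $\sqrt{7\varepsilon}$.

Without the adversary, the teacher can be identified exactly by adding a vote, as in [16]. Split $O(n\log n)$ examples into $O(\log n)$ batches and run the PCEA separately on each. From each run take a random member at the halting time, or after $T$ generations if that is earlier. By symmetry all sites of this string have the same error probability, which is below $1/3$ for small $\varepsilon$ and large $P/T$. The runs are independent, so by Hoeffding's inequality their sitewise majority equals $z$ with probability $1-o(1)$.

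### 4.3 Planted Satisfiability

A planted formula has $M=\lceil\alpha n\rceil$ independent clauses. Each has a uniform tuple $(i_1,\dots,i_k)$ of distinct sites and forbids one pattern $s\in\{-1,1\}^k$ on them. The pattern is uniform among the $2^k-1$ that differ from the all-ones pattern of the target. The fitness is the number of satisfied clauses.

At a random assignment, correcting one bit changes the fitness by a variable with mean of order $\alpha k4^{-k}$ and variance of order $\alpha k2^{-k}$. Single flips are thus dominated by noise unless $\alpha$ is at least of order $8^k/k$. For large $k$, the PCEA succeeds far below that density.

**THEOREM 10.** *There is an absolute constant $C$ such that the following holds. Fix $k\ge3$, $\varepsilon\le1/k$ and $\alpha\ge C4^k/\varepsilon^5$. Then the PCEA recovers the planted assignment in $O(\sqrt n)$ generations. It thus needs $O(n)$ evaluations.* ◇

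PROOF. The degrees are binomial with bounded mean. With probability $1-o(1)$ they satisfy the conditions of Theorem 7 for a constant $L$. It remains to bound $\Gamma$ from below.

Let $m$ be admissible. Write $q$, $r$ and $u$ for the averages over $i$ of $m_i$, $m_i^2$ and $(m_i)_-^2$. The condition on $\Phi$ says that $u\le2\varepsilon(q+\varepsilon)$. In particular $q\ge-\varepsilon$. It also gives $u\le(q+\varepsilon)/2$ and $\sqrt u\le(q+\varepsilon)/2+\varepsilon$.

The positive parts of the $m_i$ have average at most $q+\sqrt u$. Hence $r\le q+\sqrt u+u\le2q+2\varepsilon$, and so $1+r\le(1+q)^2(1+3\varepsilon)$. Since $\varepsilon\le1/k$,
$$(1+r)^{k-1}\le e^3(1+q)^{2(k-1)},\qquad(1+q)^{k-1}\ge1/e.\tag{8}$$

Put $\omega_i=\psi'(m_i)(1-m_i^2)\in[0,2]$. The condition on $V$ shows that these weights have average $\bar\omega\ge4\varepsilon^2$. The quantity $\Gamma(m)$ is a sum over clauses of independent copies of
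$$Z(m)=-2^{-k}\sum_{l=1}^k\omega_{i_l}s_l\prod_{l'\ne l}(1+s_{l'}m_{i_{l'}}),\qquad|Z(m)|\le k.$$

The sum of this expression over all $2^k$ patterns is zero. Removing the all-ones pattern therefore leaves
$$\mathbb EZ(m)=\frac{k2^{-k}}{2^k-1}\big(\bar\omega(1+q)^{k-1}+O(1/n)\big)\ge3\Lambda$$
for large $n$, where $\Lambda=\varepsilon^2k4^{-k}(1+q)^{k-1}$. For a uniform sign $s_l$ we have $\mathbb E(1+s_lm_i)^2=1+m_i^2$. The law of the pattern has density at most 2 with respect to the uniform law. By the Cauchy–Schwarz inequality, every $m\in[-1,1]^n$ thus satisfies
$$\mathbb EZ(m)^2\le Ck^24^{-k}(1+r)^{k-1}.$$

To make the estimate uniform, round each $m_i$ towards zero to a multiple of $h=\varepsilon^24^{-k}/(12k)$. This does not increase $r$. Each weight is a 5-Lipschitz function of $m_i$, so rounding changes $Z$ by at most $2k^2h$. By (8), this is at most $\Lambda/2$. The rounded vectors form a grid with at most $(3/h)^n\le e^{Cn/\varepsilon}$ points.

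Apply Bernstein's inequality at every grid point. With probability $1-e^{-n}$, every admissible $m$ then satisfies
$$\Gamma(m)\ge2M\Lambda-Ck\Big(2^{-k}(1+r)^{(k-1)/2}\sqrt{Mn/\varepsilon}+n/\varepsilon\Big).$$
By (8), the subtracted term divided by $M\Lambda$ is at most
$$C\Big(\sqrt{4^k/(\alpha\varepsilon^5)}+4^k/(\alpha\varepsilon^3)\Big).$$
This is at most one when the constant in the theorem is large. So $\Gamma(m)\ge M\Lambda\ge(\alpha\varepsilon^2k4^{-k}/e)\,n$, and Theorem 7 applies. □

### 4.4 Optimality

The following standard information bounds show that the orders in Theorems 8 and 9 cannot be improved in general.

**THEOREM 11.** *Let the target $z$ be uniform. Suppose that an algorithm with a fixed budget outputs a string at expected distance at most $n/4$ from $z$.*

1. *On onemax with optimum $z$ plus independent frozen Gaussian noise of variance $\sigma^2$, it needs at least $\sigma^2$ evaluations.*
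2. *If it accesses the fitness only through pairwise comparisons, it needs $\Omega(n)$ comparisons.*
3. *In the setting of Section 4.2, it needs $\Omega(n)$ examples.* ◇

PROOF. For the first claim, let the budget be $Q$ evaluations. Repeated queries give no new information, and flipping $z_i$ changes the mean of each new observation by one. The two resulting laws of the observations therefore have Kullback–Leibler divergence at most $Q/(2\sigma^2)$. By Pinsker's inequality, each output bit is wrong with probability at least $\frac12(1-\sqrt Q/(2\sigma))$. Hence $Q\ge\sigma^2$.

For the other claims, Markov's inequality puts the output within distance $n/3$ of $z$ with probability at least $1/4$. A fixed string is that close to $z$ with probability at most $e^{-n/18}$. Once the algorithm's random bits are fixed, $Q$ comparisons allow at most $3^Q$ outputs. Once the patterns are fixed as well, $M$ labels allow at most $2^M$ outputs. Both numbers must be at least $e^{n/18}/4$. □

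## 5. CONCLUSION

The robustness of the PCEA does not depend on noise being fresh or independent. Comparing complementary children cancels the even part of the landscape on each subcube. In the models studied here, the rest of the noise slows the population but does not misdirect it, as long as no individual Walsh component is strong. Because the pedigree ignores fitness, the parents stay far enough apart for this averaging to continue until the population has nearly converged. This gives optimal orders for independent frozen noise and for learning from a recycled sample, and a linear number of evaluations on planted $k$-SAT at constant density.

Our bounds are for fixed accuracy, and we have not optimised the powers of $\varepsilon$. Estimates that hold for all subcubes cannot exclude a few wrong sites. Whether a single run identifies the perceptron exactly from $O(n\log n)$ examples would therefore need an analysis of individual sites.

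We have also not addressed the belief, expressed in [13], that such problems are hard without crossover. The results of [9, 11] for independent noise and Horner's non-rigorous analysis of the perceptron [10] support it for particular algorithms. A comparable result for general mutation-based populations on the correlated landscapes above would complete the comparison.
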